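# Optimal Rates for Online Information Acquisition with Many Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver repeatedly commits to a mechanism that turns the reports of $n$ informed senders into an action. She does not know the game, and she wants both small regret and small violation of incentive compatibility (IC). Cacciamani, Castiglioni and Gatti (2023a) found the trade-off between the two as a function of the horizon $T$, but their bounds grow like $n^{m-1}$, where $m$ is the number of signals. For every fixed $m$, we determine the optimal trade-off in all the other parameters, up to logarithmic factors. With states $\Theta$ and actions $\mathcal A$, regret and violation are governed by two different dimensions,
$$D_R=\min\{|\Theta|,\,n^{(m-1)/2}\},\qquad D_V=\min\{|\Theta|,\,n^{(m-2)/2}\}.$$
Under bandit feedback, an efficient algorithm has regret $\tilde O(|\mathcal A|E+\sqrt{D_R|\mathcal A|T})$ and violation $\tilde O(T\sqrt{D_V/E})$ for every exploration length $E$. Under full feedback the rates are $\tilde O(\sqrt{D_RT})$ and $\tilde O(\sqrt{D_VT})$. We prove matching lower bounds in both settings.

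## 1 Introduction

A decision maker often relies on people who know more than she does and who care about what she decides. If she cannot pay them, her only instrument is the rule that maps their reports to her action. Cacciamani, Castiglioni and Gatti (2023a), henceforth CCG, introduced the problem of learning such a rule online.

Their algorithms estimate one parameter for every action and every histogram of reports. The set $\mathcal C$ of histograms has size $\binom{n+m-1}{m-1}$, and all their bounds scale with $|\mathcal C|$. With five signals, for example, the regret bound is informative only after about $n^8$ rounds. Their lower bound uses a single sender, so it does not show whether this cost is real. This leaves a basic question open:

> *How much harder does learning a truthful mechanism become as the number of senders grows?*

### 1.1 Original Contribution

We answer this question under CCG's standing assumption that $m$ is constant. Our main result, Theorem 5.1, improves their bandit guarantee (their Theorem 6.1). Theorem 4.3 does the same for full feedback. The table omits logarithmic factors.

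| | CCG | This paper |
|---|---|---|
| Bandit feedback, regret | $\lvert\mathcal A\rvert E+n^{m-1}\lvert\mathcal A\rvert\sqrt T$ | $\lvert\mathcal A\rvert E+\sqrt{D_R\lvert\mathcal A\rvert T}$ |
| Bandit feedback, violation | $n^{m-1}\,T/\sqrt E$ | $T\sqrt{D_V/E}$ |
| Full feedback, regret | $n^{m-1}\sqrt T$ | $\sqrt{D_RT}$ |
| Full feedback, violation | $n^{m-1}\sqrt T$ | $\sqrt{D_VT}$ |

However many states there are, the factor $n^{m-1}$ becomes $n^{(m-1)/4}$ in the regret and $n^{(m-2)/4}$ in the violation. With binary signals, the violation depends on $n$ only logarithmically. With a bounded number of states, so does the regret. The bandit algorithm does not need to know $|\Theta|$. Theorem 5.2 shows that these rates are optimal jointly in $T$, $n$, $|\Theta|\ge3$ and $|\mathcal A|\ge3$, along the whole trade-off.

Two facts explain the dimensions. First, expected utilities are almost polynomial on boxes of histograms of side about $\sqrt n$, and there are about $n^{(m-1)/2}$ boxes. Second, the gain from a lie is a discrete derivative of these polynomials. The derivative is damped except where some signal is rare, and only about $n^{(m-2)/2}$ boxes are of that kind.

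Our logarithmic factors have exponent $O(m)$ and are larger than those of CCG. For growing $m$, Theorem 5.3 gives bounds that are polynomial in $m$. Its algorithm is not efficient, and we do not claim that those bounds are tight.

### 1.2 Related Works

The model, the reduction to symmetric mechanisms, and the design that first explores and then solves relaxed linear programs are due to CCG. We know of no later improvement of their bounds in this model. The trade-off in $T$ appeared earlier in persuasion (Bernasconi et al., 2022). Gan et al. (2023) study a sequential model with one agent, while Chen et al. (2023) and Cacciamani et al. (2023b) acquire information through payments. In constrained contextual bandits (Slivkins et al., 2022), playing a policy reveals its constraint values. An IC constraint instead involves actions that are taken only after a lie.

Aggregation without transfers in a known game is studied by Gerardi et al. (2009) and Best et al. (2025). The idea that one of many noisy reports has little influence is classical (Al-Najjar and Smorodinsky, 2000).

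Our estimator follows piecewise polynomial density estimation (Chan et al., 2013). For binomials, an approximation like Lemma 3.2 is known; see Section 7.5 of Acharya et al. (2015). Grids with quadratic spacing appear in Han et al. (2018). The ridge regression analysis comes from linear bandits (Abbasi-Yadkori et al., 2011), and Lemma C.2 adapts the argument of Auer et al. (2002). Theorem 5.3 applies log-barrier exploration and online density estimation (Foster et al., 2020, 2021). Our additions are the direct estimation of deviation gains, the separation between $D_R$ and $D_V$, and the matching hard instances.

## 2 Preliminaries

**Game model.** A state $\theta\in\Theta$ is drawn from a prior $p$. Given $\theta$, each of $n$ senders independently observes a signal from $\psi_\theta\in\Delta(S)$, where $|S|=m\ge2$. The receiver collects the reports and takes an action $a\in\mathcal A$. She gets $u_{\mathrm R}(a,\theta)\in[0,1]$, and every sender gets $u_{\mathrm S}(a,\theta)\in[0,1]$.

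Let $\mathcal H=\{c\in\mathbb Z^S:\sum_sc_s=n\}$. Its nonnegative points form the set $\mathcal C$ of histograms, or *classes*. For $q\in\Delta(S)$, let $b_q$ be the multinomial law on $\mathcal C$, extended by zero to $\mathcal H$. For $i\in\{\mathrm R,\mathrm S\}$ put
$$P(c)=\sum_\theta p(\theta)b_{\psi_\theta}(c),\qquad r_i[c,a]=\sum_\theta p(\theta)u_i(a,\theta)b_{\psi_\theta}(c).$$
A symmetric mechanism $\xi\in\Xi$ assigns to each class a distribution $\xi[c,\cdot]\in\Delta(\mathcal A)$. Under truthful reports, agent $i$ expects $\xi^\top r_i$.

**Incentive compatibility.** Fix a nonempty set $\Phi$ of maps $\varphi:S\to S$. CCG consider three choices: the constant maps, all maps, and the maps that change at most one signal. Our upper bounds hold for every $\Phi$.

Given the state and the class $c$, a sender holds signal $s$ with probability $c_s/n$. Her gain from reporting through $\varphi$ is therefore
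$$g_\varphi(\xi)=(\xi^\varphi-\xi)^\top r_{\mathrm S},\qquad \xi^\varphi[c,a]=\sum_{s:\,c_s>0}\frac{c_s}{n}\,\xi[c-e_s+e_{\varphi(s)},a],\tag{1}$$
where the $e_s$ are unit vectors. Note that $\xi^\varphi\in\Xi$. Changing the index of summation gives $g_\varphi(\xi)=\xi^\top h_\varphi$, where $h_\varphi[\cdot,a]=\nabla_\varphi r_{\mathrm S}[\cdot,a]$ and
$$\nabla_\varphi f(c)=\sum_{s:\,\varphi(s)\ne s}\Big(\frac{c_s+1}{n}f(c+e_s-e_{\varphi(s)})-\frac{c_s}{n}f(c)\Big).\tag{2}$$
A mechanism is IC if $g_\varphi(\xi)\le0$ for all $\varphi\in\Phi$. Let $\xi^\star$ maximize $\xi^\top r_{\mathrm R}$ over the IC mechanisms in $\Xi$. By Theorem 3.1 of CCG, no asymmetric IC mechanism does better. The *uniform mechanism* $\xi\equiv1/|\mathcal A|$ has all gains equal to zero.

**Online interaction.** In round $t\in[T]$ the receiver chooses $\xi^t\in\Xi$. A fresh state $\theta^t$ and fresh signals are drawn. The signals are reported truthfully, their class is $c^t$, and $a^t\sim\xi^t[c^t,\cdot]$. The regret and the violation are
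$$R^T=\sum_{t=1}^T(\xi^\star-\xi^t)^\top r_{\mathrm R},\qquad V^T=\sum_{t=1}^T\max_{\varphi\in\Phi}g_\varphi(\xi^t).$$
Our upper bounds remain true if every summand is replaced by its positive part.

The receiver knows neither $p$ nor $\psi$. Under *full feedback* she knows both utility functions and sees the signals and $\theta^t$. Under *bandit feedback* she knows neither function, and sees only the signals, $a^t$, and the two values $u_i(a^t,\theta^t)$.

**Parameters.** For a confidence level $\delta\in(0,1)$, set
$$L=\lceil10m\ln(10n|\mathcal A|T/\delta)\rceil,\qquad \ell=50m^2L,\qquad \Lambda=(16\ell^2)^{m-1},\qquad \rho=9\Lambda^2L.$$
The notation $\tilde O$ hides a factor $L^{O(m)}$.

## 3 Local Structure of the Utility Vectors

This section covers $\mathcal C$ with few boxes and shows that the utilities are nearly polynomial on each of them. All proofs are in the appendices.

### 3.1 A Cover of the Set of Classes

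For $c\in\mathcal C$, let $s_0$ be a most frequent signal, with ties broken in a fixed order. Let $k_s=\lfloor\sqrt{c_s}\rfloor$ for $s\ne s_0$. The *box* of $c$ and its *depth* are
$$Q(c)=\{c'\in\mathcal H:\ k_s^2-1\le c'_s\le(k_s+1)^2\ \ \forall s\ne s_0\},\qquad \kappa(Q(c))=1+\min_{s\ne s_0}k_s.$$
A box is a product of intervals in the coordinates $s\ne s_0$. It contains $c$ and every $c+e_s-e_{s'}$, and it may contain points outside $\mathcal C$. Let $\mathcal Q$ be the family of these boxes, indexed by $(s_0,k)$. Call $Q$ *heavy* if $P(Q)\ge e^{-L/2}$, and let $K$ be the number of heavy boxes.

**Lemma 3.1.** (i) Each point of $\mathcal H$ lies in at most $\Lambda$ boxes. (ii) $\sum_{Q\in\mathcal Q}\kappa(Q)^{-2}\le\Lambda n^{(m-2)/2}$. (iii) $K\le\Lambda D_R$.

### 3.2 Polynomial Approximation

From now on, a *polynomial* is a real polynomial on $\mathcal H$ of total degree at most $\ell$. Write $\|f\|_Q=\max_{c\in Q}|f(c)|$.

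**Lemma 3.2.** On every box $Q$, each of the functions $P$ and $r_i[\cdot,a]$ is within $e^{-L}$ of a polynomial in the norm $\|\cdot\|_Q$.

Part (ii) of the next lemma says that estimation errors on deep boxes have little effect on incentives.

**Lemma 3.3.** For every polynomial $f$ and box $Q$:

(i) $\|f\|_Q\le\frac{\Lambda}{|Q|}\sum_{c\in Q}|f(c)|$;

(ii) $|\nabla_\varphi f(c)|\le\frac{\Lambda}{\kappa(Q)}\|f\|_Q$ for every $\varphi$ and every $c\in\mathcal C$ with $Q(c)=Q$.

## 4 Online Information Acquisition with Full Feedback

We first build an estimator that serves both kinds of feedback, and then give the full feedback algorithm.

### 4.1 Estimation of $r_{\mathrm R}$ and $h_\varphi$

Let $x_Q:Q\to\mathbb R^{d}$ list an orthonormal basis of the polynomials restricted to $Q$, under the uniform distribution on $Q$. Then $d\le\Lambda$. Lemma 3.3(i), applied to $v^\top x_Q$ for unit vectors $v$, gives $\|x_Q(c)\|_2\le\Lambda$. Write the polynomial that approximates $r_i[\cdot,a]$ on $Q$ as $f_{i,Q,a}=x_Q^\top\beta_{i,Q,a}/|Q|$.

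Let $y^t_{i,a}$ equal $u_i(a,\theta^t)$ if the feedback of round $t$ includes this value, and zero otherwise. Let $o^t[c,a]$ be the probability that it does, given $c^t=c$. Under full feedback $o^t\equiv1$. Under bandit feedback $o^t=\xi^t$, extended by $1/|\mathcal A|$ outside $\mathcal C$. Define
$$N_Q^t=|\{\tau\le t:c^\tau\in Q\}|,\qquad X^t_{Q,a}=\frac1{|Q|}\sum_{c\in Q}o^t[c,a]\,x_Q(c)x_Q(c)^\top\preceq I,$$
$$G^t_{Q,a}=I+\sum_{\tau\le t:\,c^\tau\in Q}X^\tau_{Q,a},\qquad \hat\beta^t_{i,Q,a}=\frac{N_Q^t}{t}\,(G^t_{Q,a})^{-1}\sum_{\tau\le t:\,c^\tau\in Q}y^\tau_{i,a}\,x_Q(c^\tau).$$
With $\hat f^t_{i,Q,a}=x_Q^\top\hat\beta^t_{i,Q,a}/|Q|$, the estimates after $t$ rounds are
$$\hat r^t[c,a]=\hat f^t_{\mathrm R,Q(c),a}(c),\qquad \hat h^t_\varphi[c,a]=\big(\nabla_\varphi\hat f^t_{\mathrm S,Q(c),a}\big)(c).$$
The operator $\nabla_\varphi$ is applied to a single polynomial, so it never crosses the border between two fits.

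Call $Q$ *visited* if $N_Q^t\ge1$. Let $K^t$ be the number of visited boxes, and let $U^t$ be the union of the other boxes. Write $\|v\|_G=\sqrt{v^\top Gv}$.

**Lemma 4.1.** For any algorithm and either feedback, there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $t\in[T]$, $Q$, $i$ and $a$:

(a) every visited box is heavy;

(b) $N_Q^t\le2tP(Q)+2L$ and $tP(Q)\le2N_Q^t+4L$;

(c) $P(U^t)\le\sqrt{K^tL/t}$;

(d) if $Q$ is visited, then $\|\hat\beta^t_{i,Q,a}-\beta_{i,Q,a}\|_{G^t_{Q,a}}\le\rho N_Q^t/t$.

For $o\in(0,1]$, the receiver can compute
$$D^t=\min\{K^t,n^{(m-2)/2}\},\qquad \nu^t(o)=\rho^3\sqrt{D^t/(ot)}.$$
On $\mathcal E$, Lemma 3.1(iii) gives $K^t\le\Lambda D_R$ and $1\le D^t\le\Lambda D_V$.

**Lemma 4.2.** Suppose that $o^\tau\equiv o$ for all $\tau\le t$. On $\mathcal E$, for all $\xi\in\Xi$ and all $\varphi$,
$$|\xi^\top(\hat r^t-r_{\mathrm R})|\le\rho^3\sqrt{K^t/(ot)},\qquad |\xi^\top(\hat h^t_\varphi-h_\varphi)|\le\nu^t(o).$$

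### 4.2 Algorithm

Both of our algorithms play the uniform mechanism if their linear program is infeasible.

> **Algorithm 1** (input $T,\delta$).
> 1. In round 1, play the uniform mechanism.
> 2. In round $t+1$, play a maximizer of $\xi^\top\hat r^t$ over $\{\xi\in\Xi:\ \xi^\top\hat h_\varphi^t\le\nu^t(1)\ \ \forall\varphi\in\Phi\}$.

**Theorem 4.3.** With probability at least $1-\delta$, Algorithm 1 has $R^T=\tilde O(\sqrt{D_RT})$ and $V^T=\tilde O(\sqrt{D_VT})$.

## 5 Online Information Acquisition with Bandit Feedback

Under bandit feedback the receiver must pay regret to learn what a lie would earn. We give the algorithm, prove that its trade-off is optimal, and then turn to large signal sets.

### 5.1 Algorithm

For $c\in\mathcal C$ and $Q=Q(c)$, define the bonus
$$\eta^t[c,a]=\frac{\rho N_Q^t}{t\,|Q|}\,\|x_Q(c)\|_{(G^t_{Q,a})^{-1}}.$$

> **Algorithm 2** (input $T,\delta$ and an integer $E\ge1$).
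> 1. Play the uniform mechanism for $t_0=\min\{|\mathcal A|E,T\}$ rounds.
> 2. Set $\hat\Xi=\{\xi\in\Xi:\ \xi^\top\hat h^{t_0}_\varphi\le\nu^{t_0}(1/|\mathcal A|)\ \ \forall\varphi\in\Phi\}$.
> 3. In each round $t+1>t_0$, play a maximizer of $\xi^\top(\hat r^t+\eta^t)$ over $\hat\Xi$.

For fixed $m$, a round of either algorithm takes polynomially many arithmetic operations and one linear program of the same size as in CCG.

**Theorem 5.1 (main result).** For every $E\ge1$, with probability at least $1-\delta$, Algorithm 2 has
$$R^T\le|\mathcal A|E+\tilde O\Big(\sqrt{D_R|\mathcal A|T}\Big),\qquad V^T=\tilde O\Big(T\sqrt{D_V/E}\Big).$$

### 5.2 Lower Bound

The hard games for the violation contain a rare alarm signal to which the receiver must react. One sender can fake the alarm, however large $n$ is. To deter this, the receiver must find a reaction that the senders dislike. That reaction depends on which of about $D_V$ situations the other $m-1$ signals describe.

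**Theorem 5.2.** For every $m\ge2$ there is $\gamma>0$ such that the following holds. Let $n,T\ge1$ and $|\Theta|,|\mathcal A|\ge3$, and let $\Phi$ be any of the three deviation sets of Section 2. For every algorithm with bandit feedback:

(i) in some game, with probability at least $1/6$,
$$R^T\ge\gamma\min\{T,\sqrt{D_R|\mathcal A|T}\};$$

(ii) for every $B\in(0,T/50]$ there is a game in which, with probability at least $1/6$,
$$R^T>B\qquad\text{or}\qquad V^T\ge\gamma T\min\{1,\sqrt{D_V|\mathcal A|/B}\}.$$

Under full feedback, (i) holds with the bound $\gamma\min\{T,\sqrt{D_RT}\}$, and (ii) holds with $B=T/50$ and the bound $\gamma\min\{T,\sqrt{D_VT}\}$.

Thus the smallest achievable bandit regret is $\tilde\Theta(\min\{T,\sqrt{D_R|\mathcal A|T}\})$. For a regret budget $B\le T/50$ above this level, take $E=\lfloor B/(2|\mathcal A|)\rfloor$ in Theorem 5.1. The smallest achievable violation is then $\tilde\Theta(T\min\{1,\sqrt{D_V|\mathcal A|/B}\})$.

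### 5.3 Large Signal Sets

If running time is ignored, the exponential dependence on $m$ can also be removed.

**Theorem 5.3.** Let $m$ be arbitrary and let the receiver know $|\Theta|$. There is a quantity $D=O\big(|\Theta|(m+|\mathcal A|)\log(nm|\Theta|T)+\log(1/\delta)\big)$, with an absolute implied constant, such that for every integer $E\ge1$ some algorithm with bandit feedback has, with probability at least $1-\delta$,
$$R^T\le|\mathcal A|E+8\sqrt{D|\mathcal A|T},\qquad V^T\le16\,T\sqrt{D/E}.$$

## A Proofs Omitted from Section 3

The choice of $L$ gives $L\ge23m$ and, for every box $Q$,
$$\max\{|\mathcal Q|,|\mathcal C|,|Q|\}\le(5n)^{m-1}\le\frac{\delta\,e^{L/10}}{20|\mathcal A|T}.\tag{3}$$
For $c\in\mathcal C$, the inequalities $b_{c/n}(c)\le1$ and $\ln z\le2(\sqrt z-1)$ give
$$b_q(c)\le\prod_{s:\,c_s>0}\Big(\frac{nq_s}{c_s}\Big)^{c_s}\le\exp\Big(-\sum_s(\sqrt{c_s}-\sqrt{nq_s})^2\Big).\tag{4}$$

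**Proof of Lemma 3.1.** (i) An integer lies in at most two of the intervals $[k^2-1,(k+1)^2]$. So a point lies in at most $m2^{m-1}\le\Lambda$ boxes.

(ii) Each $k_s$ takes at most $2\sqrt n$ values. Choosing $s_0$ and a coordinate with the smallest $k_s$ bounds the sum by
$$m^2(2\sqrt n)^{m-2}\sum_{k\ge0}(1+k)^{-2}\le\Lambda n^{(m-2)/2}.$$

(iii) First, $K\le m(2\sqrt n)^{m-1}\le\Lambda n^{(m-1)/2}$. Next, by (3), a heavy box contains a class $c$ with $b_{\psi_\theta}(c)\ge e^{-L}$ for some $\theta$. Since $|k_s-\sqrt{c_s}|\le1$, (4) gives $|k_s-\sqrt{n\psi_\theta(s)}|\le\sqrt L+1$ for all $s\ne s_0$. Each state therefore accounts for at most $m(2\sqrt L+3)^{m-1}\le\Lambda$ heavy boxes. ∎

**Proof of Lemma 3.2.** The functions in question are combinations of multinomial laws, with nonnegative coefficients of sum at most one. So it suffices to approximate a single $b_q$.

Let $Q=Q(c^*)$. Since $s_0$ is a most frequent signal of $c^*$, every $c\in Q$ satisfies
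$$|c_s-c_s^*|\le m(2\sqrt{c_s^*}+1)\quad\text{for all }s\in S,\text{ including }s_0.\tag{5}$$
In particular $|\sqrt{c_s}-\sqrt{c^*_s}|\le3m$ for $c\in Q\cap\mathcal C$. If $b_q\le e^{-L}$ on $Q$, take the zero polynomial. Otherwise (4) gives
$$\sqrt{c^*_s}\le\sqrt{nq_s}+\sqrt L+3m\quad\text{for all }s.\tag{6}$$

Choose $s_1$ with $q_{s_1}\ge1/m$. Let $\omega_{s_1}=0$, and let the other $\omega_s$ be independent and uniform on $[-\pi,\pi]$. Fourier inversion gives, for every $c\in\mathcal H$,
$$b_q(c)=\mathbb E\big[F(\omega)e^{-\mathrm i\omega\cdot c^*}e^{-\mathrm i\omega\cdot(c-c^*)}\big],\qquad F(\omega)=\Big(\sum_sq_se^{\mathrm i\omega_s}\Big)^n.$$
For each $s\ne s_1$,
$$|F(\omega)|\le\big(1-2q_{s_1}q_s(1-\cos\omega_s)\big)^{n/2}\le\exp\Big(-\frac{2nq_s\omega_s^2}{m\pi^2}\Big).$$
On the set $\Omega=\{|F|>e^{-L}\}$ we therefore have $|\omega_s|\sqrt{nq_s}\le\pi\sqrt{mL/2}$ for all $s$. Together with (5), (6) and $|\omega_s|\le\pi$, this gives
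$$|\omega\cdot(c-c^*)|\le\pi m^2\big(\sqrt{2mL}+2\sqrt L+6m+1\big)\le2\pi m^2L\qquad(\omega\in\Omega,\ c\in Q).$$
Outside $\Omega$, replace the integrand by zero. This changes it by at most $e^{-L}$. On $\Omega$, replace $e^{-\mathrm i\omega\cdot(c-c^*)}$ by its Taylor polynomial of degree $\ell-1$. This changes the integrand by at most $(2\pi em^2L/\ell)^\ell\le e^{-L}$. The real part of the resulting expectation is the required polynomial. ∎

**Proof of Lemma 3.3.** We start in one variable, with an argument in the style of Ehlich and Zeller (1964). Let $f$ have degree at most $\ell$. Let $M$ and $M'$ be the maxima of $|f|$ on $\{0,\dots,w\}$ and on $[0,w]$. The Markov inequality for polynomials states that $|f'|\le2\ell^2M'/w$ on $[0,w]$. If $w\ge2\ell^2$, then $M'\le M+\ell^2M'/w$ gives $M'\le2M$, and hence
$$|f(z+1)-f(z)|\le4\ell^2M/w\qquad(z=0,\dots,w-1).\tag{7}$$
If $w<2\ell^2$, then (7) is trivial.

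(i) By (7), $|f|\ge M/2$ on at least $\lfloor w/(8\ell^2)\rfloor+1\ge(w+1)/(8\ell^2)$ grid points. So $M$ is at most $16\ell^2$ times the average of $|f|$ on the grid. Apply this to the $m-1$ coordinates of $Q$ in turn.

(ii) Coordinate $s$ of $Q$ has $w=2k_s+2\ge2\kappa(Q)$. The point $c+e_s-e_{\varphi(s)}$ is at most two unit steps from $c$ inside $Q$. By (7), the values of $f$ at these two points differ by at most $4\ell^2\|f\|_Q/\kappa(Q)$. Then (2) gives
$$|\nabla_\varphi f(c)|\le\Big(\frac mn+\frac{4\ell^2}{\kappa(Q)}\Big)\|f\|_Q.$$
The claim follows from $\kappa(Q)\le2n$ and $2m+4\ell^2\le\Lambda$. ∎

## B Proofs Omitted from Section 4

**Proof of Lemma 4.1.** The classes $c^t$ are i.i.d. with law $P$. Hence (a) fails with probability at most $T|\mathcal Q|e^{-L/2}$.

*Part (b).* By Bernstein's inequality, except with probability $2T|\mathcal Q|e^{-L}$,
$$|N_Q^t-tP(Q)|\le\sqrt{2tP(Q)L}+L\le\tfrac12tP(Q)+2L\quad\text{for all }t,Q.$$
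This implies (b). For a visited box it gives $tP(Q)\le6LN_Q^t$, and so
$$|N_Q^t-tP(Q)|\le5L\sqrt{N_Q^t}.\tag{8}$$

*Part (c).* For a nonempty $\mathcal J\subseteq\mathcal Q$, let $U(\mathcal J)$ be the union of the boxes outside $\mathcal J$. If $P(U(\mathcal J))>|\mathcal J|L/t$, then the first $t$ classes all miss $U(\mathcal J)$ with probability at most $e^{-|\mathcal J|L}$. The sum over $\mathcal J$ and $t$ is at most $2T|\mathcal Q|e^{-L}$. Outside this event, taking $\mathcal J$ to be the visited boxes gives $P(U^t)\le\min\{1,K^tL/t\}$. This implies (c).

*Part (d).* Fix a heavy box $Q$, an agent $i$ and an action $a$, and drop these indices. By (3), $e^{-L}\le P(Q)/|Q|$. Lemmas 3.2 and 3.3(i) then give
$$\|P\|_Q\le e^{-L}+\Lambda\big(P(Q)/|Q|+e^{-L}\big)\le3\Lambda P(Q)/|Q|.\tag{9}$$
Put $\bar\beta=\beta/P(Q)$. Since $0\le r_i[\cdot,a]\le P$, we get $|x(c)^\top\bar\beta|\le4\Lambda$ on $Q$. Orthonormality gives $\|\bar\beta\|_2\le4\Lambda$.

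Let $Z_\tau=y^\tau x(c^\tau)$ in the rounds with $c^\tau\in Q$. Condition on the past and on the event $c^\tau\in Q$. The mean of $Z_\tau$ is then
$$\mu_\tau=\sum_{c\in Q}o^\tau[c,a]\frac{r_i[c,a]}{P(Q)}x(c)=X^\tau\bar\beta+\epsilon_\tau,\qquad\|\epsilon_\tau\|_2\le\Lambda|Q|e^{-L/2}\le\frac\Lambda T.$$
By (9), its second moment matrix is at most $3\Lambda X^\tau$. Below, all sums run over the rounds $\tau\le t$ with $c^\tau\in Q$. Let $M_t=\sum(Z_\tau-\mu_\tau)$.

Fix $v$ with $\|v\|_2\le1$. Since $|v^\top Z_\tau|\le\Lambda$ and $e^z\le1+z+z^2$ for $|z|\le1$, the process
$$\exp\Big(\frac{v^\top M_t-v^\top(G^t-I)v}{3\Lambda}\Big)$$
is a nonnegative supermartingale starting at one. Take a $(1/T)$-net of the unit ball with at most $(3T)^d\le e^{dL}$ points. By Ville's inequality, except with probability $e^{-L}$, all $t$ and all $v$ in the net satisfy
$$v^\top M_t\le\|v\|_{G^t}^2+3\Lambda(d+1)L.$$

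If $M_t\ne0$, let $v^*=(G^t)^{-1}M_t/\|M_t\|_{(G^t)^{-1}}$. Then $\|v^*\|_2\le\|v^*\|_{G^t}=1$. Its nearest net point $v$ has $\|v\|_{G^t}\le1+\sqrt2$, because $G^t\preceq(1+T)I$. Also $|(v^*-v)^\top M_t|\le2\Lambda$, because $\|M_t\|_2\le2\Lambda T$. Hence
$$\|M_t\|_{(G^t)^{-1}}=(v^*)^\top M_t\le6+6\Lambda^2L+2\Lambda\le7\Lambda^2L.$$
The vector $\Delta=(G^t)^{-1}\sum Z_\tau-\bar\beta$ equals $(G^t)^{-1}(M_t+\sum\epsilon_\tau-\bar\beta)$. So $\|\Delta\|_{G^t}\le7\Lambda^2L+5\Lambda\le8\Lambda^2L$.

Finally, let $N=N_Q^t\ge1$. We have $\hat\beta^t-\beta=\frac Nt\Delta+(\frac Nt-P(Q))\bar\beta$ and $G^t\preceq2NI$. By (8),
$$\|\hat\beta^t-\beta\|_{G^t}\le\frac Nt\,8\Lambda^2L+\frac{5L\sqrt N}{t}\,4\Lambda\sqrt{2N}\le\frac{\rho N}{t}.$$
By (a), this covers all visited boxes. The union bound over $(i,Q,a)$ costs $2|\mathcal A||\mathcal Q|e^{-L}$. By (3), the four failure probabilities sum to at most $\delta/2$. ∎

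**Proof of Lemma 4.2.** Let $\Delta_Q=|Q|\max_{i,a}\|\hat f^t_{i,Q,a}-f_{i,Q,a}\|_Q$. At most $|Q|$ classes have $Q$ as their box. By (2), an arbitrary function $f$ satisfies $|\nabla_\varphi f(c)|\le(m+2)\|f\|_{Q(c)}$. We use this for the approximation error of Lemma 3.2, and Lemma 3.3(ii) for the estimation error. This gives
$$|\xi^\top(\hat h^t_\varphi-h_\varphi)|\le\Lambda\sum_Q\frac{\Delta_Q}{\kappa(Q)}+\Lambda|\mathcal C|e^{-L}.\tag{10}$$

*Visited boxes.* Here $G^t_{Q,a}=(1+oN_Q^t)I$, so Lemma 4.1(d) gives $\Delta_Q\le\Lambda\rho\sqrt{N_Q^t/t}\big/\sqrt{ot}$. By Lemma 3.1, $\sum_QN_Q^t/t\le\Lambda$ and $\sum_{Q\text{ visited}}\kappa(Q)^{-2}\le\Lambda D^t$. Cauchy–Schwarz yields
$$\sum_{Q\text{ visited}}\frac{\Delta_Q}{\kappa(Q)}\le\Lambda^2\rho\sqrt{\frac{D^t}{ot}}.$$

*Unvisited boxes.* Here $\hat f^t=0$, so Lemma 3.3(i) gives $\Delta_Q\le\Lambda(P(Q)+|Q|e^{-L})$. We bound $\Sigma=\sum_{Q\text{ unvisited}}P(Q)/\kappa(Q)$ in two ways. By Lemma 4.1(c),
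$$\Sigma\le\Lambda P(U^t)\le\Lambda\sqrt{K^tL/t}.$$
By Lemma 4.1(b), every unvisited box has $P(Q)\le4L/t$. So Cauchy–Schwarz and Lemma 3.1 give
$$\Sigma\le\sqrt{4L/t}\,\sum_Q\frac{\sqrt{P(Q)}}{\kappa(Q)}\le2\Lambda\sqrt{Ln^{(m-2)/2}/t}.$$
Thus $\Sigma\le2\Lambda\sqrt{LD^t/t}$.

Using (3), the right side of (10) is at most
$$\Lambda^3\rho\sqrt{D^t/(ot)}+2\Lambda^3\sqrt{LD^t/t}+2\Lambda^2/T\le\nu^t(o).$$

For the receiver, $|\xi^\top(\hat r^t-r_{\mathrm R})|\le\sum_Q\Delta_Q+|\mathcal C|e^{-L}$. Repeat the computation with $1$ in place of $\kappa(Q)$ and $K^t$ in place of $D^t$, using only the first bound on $\Sigma$. ∎

**Proof of Theorem 4.3.** Work on $\mathcal E$ and apply Lemma 4.2 with $o=1$. The mechanism $\xi^\star$ is feasible in every round. So round $t+1$ has regret at most $2\rho^3\sqrt{\Lambda D_R/t}$. All its gains are at most $2\nu^t(1)\le2\rho^3\sqrt{\Lambda D_V/t}$. Summing over $t$ proves both bounds. ∎

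## C Proofs Omitted from Section 5

### C.1 Proof of Theorem 5.1

The exploration rounds have zero violation and total regret at most $|\mathcal A|E$. We may therefore assume $t_0=|\mathcal A|E<T$. We work on $\mathcal E$.

**IC violation.** Apply Lemma 4.2 with $o=1/|\mathcal A|$ and $t=t_0$. It shows that $\xi^\star\in\hat\Xi$. It also shows that every $\xi\in\hat\Xi$ has all gains at most $2\rho^3\sqrt{\Lambda D_V/E}$. This proves the bound on $V^T$.

**Regret.** If $K>T$, the claim follows from $R^T\le T$ and $K\le\Lambda D_R$. So assume $K\le T$.

If $Q(c)$ is visited, then Lemma 4.1(d) gives $|\hat r^t[c,a]-r_{\mathrm R}[c,a]|\le\eta^t[c,a]+e^{-L}$. Otherwise $c\in U^t$ and the error is at most $P(c)$. Hence, for every $\xi\in\Xi$,
$$|\xi^\top(\hat r^t-r_{\mathrm R})|\le\xi^\top\eta^t+\zeta_t,\qquad\zeta_t=\sqrt{KL/t}+1/T.$$
Since $\xi^\star\in\hat\Xi$, the choice of $\xi^{t+1}$ gives
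$$(\xi^\star-\xi^{t+1})^\top r_{\mathrm R}\le2(\xi^{t+1})^\top\eta^t+2\zeta_t\qquad(t_0\le t<T).\tag{11}$$

It remains to sum the bonuses. Define
$$W_Q^t=\frac1{|Q|}\sum_{c\in Q}\sum_ao^{t+1}[c,a]\,\|x_Q(c)\|_{(G^t_{Q,a})^{-1}}.$$
The weights in this sum add up to one, so $W_Q^t\le\Lambda$. Lemma 4.1(a) and (b) give
$$(\xi^{t+1})^\top\eta^t\le\rho\sum_Q\frac{N_Q^t}{t}W_Q^t\le2\rho\sum_QP(Q)W_Q^t+\frac{2\rho\Lambda KL}{t}.\tag{12}$$
The variable $Y_t=\sum_{Q\ni c^{t+1}}W_Q^t$ lies in $[0,\Lambda^2]$, and its mean given the first $t$ rounds is $\sum_QP(Q)W_Q^t$. By the Azuma–Hoeffding inequality, except with probability $e^{-2L}\le\delta/2$,
$$\sum_t\sum_QP(Q)W_Q^t\le\sum_tY_t+\Lambda^2\sqrt{TL}.\tag{13}$$

Suppose that $c^{t+1}\in Q$. We have $X^{t+1}_{Q,a}\preceq I\preceq G^t_{Q,a}$, and $z\le2\ln(1+z)$ on $[0,1]$. With Jensen's inequality this gives
$$(W_Q^t)^2\le\sum_a\operatorname{tr}\big((G^t_{Q,a})^{-1}X^{t+1}_{Q,a}\big)\le2\sum_a\ln\frac{\det G^{t+1}_{Q,a}}{\det G^t_{Q,a}}.$$
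For each pair $(Q,a)$, the logarithms telescope to at most $d\ln(1+T)\le\Lambda L$. At most $K$ boxes are visited, and at most $\Lambda T$ pairs $(t,Q)$ have $c^{t+1}\in Q$. By Cauchy–Schwarz,
$$\sum_tY_t\le\Lambda\sqrt{2K|\mathcal A|TL}.$$
Combine this with (11)–(13) and $K\le\sqrt{KT}$. The regret after exploration is $\tilde O(\sqrt{K|\mathcal A|T})$, and $K\le\Lambda D_R$. ∎

### C.2 Proof of Theorem 5.2

We need two auxiliary results.

**Lemma C.1.** Let $n'\in\{n-1,n\}$ and $1\le m'\le m$. There are at least $(\sqrt n/(12m))^{m'-1}$ distributions $q_j$ on $m'$ letters, and a decoder that, for every $j$, recovers $j$ from the histogram of $n'$ samples of $q_j$ with probability at least $15/16$.

*Proof.* If $n'=0$ or $m'=1$, one distribution suffices. Otherwise take all distributions whose first $m'-1$ coordinates are multiples of $8/\sqrt{n'}$ in $[0,1/m']$. Each of these coordinates has at least $\sqrt n/(12m)$ possible values. The empirical distribution has mean squared Euclidean error at most $1/n'$. So its error is below $4/\sqrt{n'}$ with probability at least $15/16$, and in that case the nearest $q_j$ is the true one. ∎

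**Lemma C.2.** Let $J\ge1$ and $H\ge2$ be integers, let $M>0$, and put $\varepsilon=\frac1{400}\min\{1,\sqrt{JH/M}\}$. For an unknown $z\in[H]^J$, a query $(j,h)$ returns a fresh bit. Its mean is $(1+\varepsilon)/2$ if $h=z_j$, and $(1-\varepsilon)/2$ otherwise. An adaptive procedure makes a bounded number of queries, at most $M$ in expectation for every $z$. It outputs weights $w_j(h)\ge0$ with $\sum_hw_j(h)\le1$ for each $j$. Then for some $z$, with probability at least $1/6$,
$$\bar w:=\frac1J\sum_jw_j(z_j)<\frac23.$$

*Proof.* Let $z$ be uniform and let $n_0=\lfloor40M/J\rfloor$. Fix $j$ and the other coordinates of $z$. Let $\mathbb P_0$ be the law of the run when all answers in group $j$ have mean $(1-\varepsilon)/2$. Let $\mathbb P_h$ be the law when the first $n_0$ queries to group $j$ are answered as for $z_j=h$, and later ones as under $\mathbb P_0$.

The chain rule gives $\sum_h\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le4\varepsilon^2n_0$. By the inequalities of Pinsker and Jensen,
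$$\frac1H\sum_h\mathbb E_h[w_j(h)]\le\frac1H+\sqrt{\frac{2\varepsilon^2n_0}{H}}\le\frac12+\frac1{40}.$$
The true run can be coupled with $\mathbb P_{z_j}$ so that the two agree unless group $j$ gets more than $n_0$ queries. By Markov's inequality, this has probability at most $1/40$ on average over $j$. Thus $\mathbb E\bar w\le0.55$, and $\mathbb P(\bar w\ge2/3)\le5/6$. The same bound then holds for some fixed $z$. ∎

In both constructions below, $J$ is the smaller of $\lfloor|\Theta|/3\rfloor$ and the number of distributions from Lemma C.1. Unused states have prior zero. The index $j$ is uniform on $[J]$. The sign $\sigma$ is independent of $j$ and equals $+$ with probability $(1+\varepsilon)/2$.

**Regret.** Use Lemma C.1 with $n'=n$ and $m'=m$, so that $J=\Omega_m(D_R)$. Take $H=|\mathcal A|$ and $M=T$. In state $(j,\sigma)$ the signals have law $q_j$. Action $z_j$ pays the receiver $\mathbb 1[\sigma=+]$, and every other action pays $\mathbb 1[\sigma=-]$. Set $u_{\mathrm S}\equiv0$, so that all mechanisms are IC.

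A round can be simulated by drawing $j$ and the signals, and then making the query $(j,a^t)$. Let
$$w_j(a)=\frac1T\sum_t\sum_cb_{q_j}(c)\xi^t[c,a].$$
The algorithm's mechanisms have average value $(1-\varepsilon)/2+\varepsilon\bar w$. Decoding $j$ and playing $z_j$ has value at least $(1-\varepsilon)/2+15\varepsilon/16$. By Lemma C.2, for some $z$ we have $R^T\ge\varepsilon T/4$ with probability at least $1/6$. This proves (i).

**IC violation.** Choose an alarm signal $\star\in S$ and a default action $a_0$. Apply Lemma C.1 to $S\setminus\{\star\}$ with $n'=n-1$, so that $J=\Omega_m(D_V)$. Identify $[H]$ with $\mathcal A\setminus\{a_0\}$, and take $M=3B$. Independently of $j$ and $\sigma$, the state is of one of two kinds, each with probability $1/2$.

- In the *normal* state $(j,\sigma)$, signals have law $q_j$. The receiver gets $\mathbb 1[a=a_0]$. The senders get $\frac{1-\varepsilon}2+\frac\varepsilon{16}$ from $a_0$, $\mathbb 1[\sigma=-]$ from $z_j$, and $\mathbb 1[\sigma=+]$ from every other action.
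- In the *alarm* state $j$, each signal is $\star$ with probability $1/n$, and is otherwise drawn from $q_j$. The receiver gets $\mathbb 1[a\ne a_0]$. The senders get $0$.

In normal states with index $j$, the senders' expected payoff relative to $a_0$ is $-\varepsilon/16$ for $z_j$ and $15\varepsilon/16$ for the other actions. This remains true conditionally on the signals.

*The benchmark.* Consider the mechanism that plays $a_0$ exactly when no $\star$ is reported. If exactly one $\star$ is reported, it decodes an index $\hat\jmath$ from the other $n-1$ reports and plays $z_{\hat\jmath}$. This mechanism maximizes $r_{\mathrm R}[c,\cdot]$ in every class.

It is also IC against all deviations. A lie affects payoffs only in normal states, and there only if it reports $\star$. Given $j$, the decoder is then correct with probability at least $15/16$, whatever the liar's own signal. So her conditional gain is at most $-\frac{15}{16}\cdot\frac{\varepsilon}{16}+\frac1{16}\cdot\frac{15\varepsilon}{16}=0$. Consequently the regret of any mechanism is nonnegative and does not depend on $z$.

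*An arbitrary mechanism.* For $\xi\in\Xi$, define three probabilities, each averaged over $j$. Let $\pi_0$ be the probability of not playing $a_0$ on $n$ reports drawn from $q_j$. On one $\star$ together with $n-1$ reports drawn from $q_j$, let $\pi_1$ be the probability of playing $a_0$, and let $\pi_2$ be that of playing $z_j$.

Counting only the classes with at most one $\star$, the regret of $\xi$ is at least
$$\tfrac12\big(1-(1-\tfrac1n)^n\big)\pi_0+\tfrac12(1-\tfrac1n)^{n-1}\pi_1\ge\frac{\pi_0+\pi_1}{6},\tag{14}$$
where $0^0=1$. The gain from always reporting $\star$ is at least
$$\frac\varepsilon2\Big(\frac{15}{16}(1-\pi_1)-\pi_2-\frac{15}{16}\pi_0\Big)\ge\frac\varepsilon2\Big(\frac{15}{16}-\pi_0-\pi_1-\pi_2\Big).\tag{15}$$

*The reduction.* Modify the algorithm as follows. Once its next mechanism would bring the cumulative regret above $B$, switch permanently to a fixed mechanism with zero regret. This needs no knowledge of $z$. The modified algorithm always has regret at most $B$, and it agrees with the original one whenever the latter has $R^T\le B$.

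By (14), the modified algorithm has $\sum_t(\pi_0^t+\pi_1^t)\le6B$. Simulating its feedback needs a query only when the state is normal and $a^t\ne a_0$. In that case the senders' payoff is one minus the answer to $(j,a^t)$. The expected number of queries is $\frac12\mathbb E\sum_t\pi_0^t\le3B=M$.

Let $w_j(a)$ be the time average of the probability that $\xi^t$ plays $a$ on one $\star$ and $n-1$ reports from $q_j$. Then $\bar w=\frac1T\sum_t\pi_2^t$. By Lemma C.2, for some $z$ we have $\bar w<2/3$ with probability at least $1/6$. On this event, (15) and $B\le T/50$ show that the total gain from always reporting $\star$ is at least
$$\frac{\varepsilon T}{2}\Big(\frac{15}{16}-\frac6{50}-\frac23\Big)\ge\frac{\varepsilon T}{14}.$$
This deviation is a constant map. By (2), its gain is also the sum of the gains of $m-1$ maps that each change one signal. So $V^T\ge\varepsilon T/(14m)$ for each of the three sets $\Phi$. On the same event, the original algorithm has either this violation or $R^T>B$. This proves (ii).

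**Full feedback.** The utilities are now known, so we move $z$ into the prior. Take $H=2$, $M=T$ and $B=T/50$. One of the actions previously indexed by $[H]$ is candidate 1. The others are identical copies of candidate 2, and their weights are added.

Given $j$, let $\sigma=+$ have probability $(1+\varepsilon)/2$ if $z_j=1$, and $(1-\varepsilon)/2$ otherwise. In the first construction, candidates 1 and 2 pay the receiver $\mathbb 1[\sigma=+]$ and $\mathbb 1[\sigma=-]$. In the second, they pay the senders $\mathbb 1[\sigma=-]$ and $\mathbb 1[\sigma=+]$ in normal states.

All the expected payoffs used above are unchanged. The sign $\sigma$ can be simulated with the single query $(j,1)$, so a run needs at most $T$ queries. Both arguments therefore apply. ∎

### C.3 Proof of Theorem 5.3

**Estimation.** Replace the two observed utilities by independent bits with the same means, and call the pair $y^t\in\{0,1\}^2$. A *model* consists of $p$, the laws $\psi_\theta$, and a law of $y$ for every pair $(a,\theta)$.

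Let $N_0=(n+2)T\max\{|\Theta|,m,4\}$. In each model, round every probability up to a multiple of $1/N_0$, and renormalize each distribution. This produces a finite family $\mathcal M$ with
$$\ln|\mathcal M|\le|\Theta|(1+m+4|\mathcal A|)\ln(N_0+1).$$
The likelihood of $(c,y)$ given $a$ is a sum of products of $n+2$ probabilities. Rounding therefore lowers it by a factor of at most $e^{1/T}$.

Put the uniform prior on $\mathcal M$. Let $\hat\mu_t$ be the posterior predictive law of $(c^t,a^t,y^t)$, and let $\mu_t$ be its true conditional law. Set $\varepsilon_t^2=\sum(\sqrt{\hat\mu_t}-\sqrt{\mu_t})^2$. Along the observed sequence, $\prod_t\hat\mu_t/\mu_t\ge1/(e|\mathcal M|)$. The product $\prod_te^{\varepsilon_t^2/2}\sqrt{\hat\mu_t/\mu_t}$ has mean at most one. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_t\varepsilon_t^2\le D:=1+\ln|\mathcal M|+2\ln(1/\delta).$$
We work on this event.

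Let $\hat P^t$ and $\hat r_i^t$ be the posterior means of $P$ and $r_i$ before round $t$. Put $\Delta=|\sqrt{\hat r^t_i}-\sqrt{r_i}|$ entrywise. Data processing gives $\sum_{c,a}\xi^t\Delta^2\le\varepsilon_t^2$ and $\|\hat P^t-P\|_1\le2\varepsilon_t$. Since $r_i\le P$ and $\hat r_i^t\le\hat P^t$, we also have $|\hat r_i^t-r_i|\le2\Delta\sqrt{\hat P^t}+|\hat P^t-P|$. By Cauchy–Schwarz, for every $\xi\in\Xi$,
$$|\xi^\top(\hat r^t_i-r_i)|\le4\varepsilon_t\sqrt{\chi_t(\xi)},\qquad\chi_t(\xi)=\sum_{c,a}\hat P^t(c)\frac{\xi[c,a]}{\xi^t[c,a]}\ge1.\tag{16}$$
Here and below, terms with $\hat P^t(c)=0$ are omitted.

**IC violation.** Play the uniform mechanism for $|\mathcal A|E$ rounds. If this exhausts the horizon, both bounds hold. In these rounds $\chi_t\equiv|\mathcal A|$. Let $\bar r$ be the average of the corresponding $\hat r^t_{\mathrm S}$. By (16), $|\xi^\top(\bar r-r_{\mathrm S})|\le4\sqrt{D/E}$ for all $\xi\in\Xi$. Set
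$$\hat\Xi=\{\xi\in\Xi:\ (\xi^\varphi-\xi)^\top\bar r\le8\sqrt{D/E}\ \ \forall\varphi\in\Phi\}.$$
This convex set contains the uniform mechanism. By (1), it contains $\xi^\star$, and its members have gains at most $16\sqrt{D/E}$.

**Regret.** Let $\lambda=2\sqrt{D/(|\mathcal A|T)}$. In each later round, let $\xi^t$ maximize
$$\xi^\top\hat r^t_{\mathrm R}+\lambda\sum_{c,a}\hat P^t(c)\ln\xi[c,a]$$
over $\hat\Xi$. First-order optimality gives $(\xi^\star-\xi^t)^\top\hat r^t_{\mathrm R}\le\lambda(|\mathcal A|-\chi_t(\xi^\star))$. Apply (16) to $\xi^\star$ and to $\xi^t$, using $\chi_t(\xi^t)=|\mathcal A|$ and $4\varepsilon_t\sqrt\chi\le\lambda\chi+4\varepsilon_t^2/\lambda$. The regret of the round is at most $2\lambda|\mathcal A|+8\varepsilon_t^2/\lambda$. These terms sum to at most $8\sqrt{D|\mathcal A|T}$. ∎
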